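# Aggregate Queries with Guarded Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarded negation makes the static analysis of SQL queries decidable, provided that tables are read as sets and queries do not aggregate. Bags and counting have been left out because bag containment is undecidable already for unions of conjunctive queries. We show that query *equivalence* survives both features. We consider an algebra with joins, `UNION ALL`, `DISTINCT`, selection by guarded-negation conditions, polynomial arithmetic, and nested `GROUP BY` with `COUNT`, `SUM` and `AVG`. Computed values may be aggregated and returned, but not tested or grouped on. Equivalence under bag semantics, relative to guarded-negation integrity constraints, is decidable in two cases:

- (a) no average is aggregated further; conditions and constraints may then use guarded recursion;
- (b) averages are nested arbitrarily, and conditions and constraints are non-recursive and contain no equality between two variables; natural joins remain available.

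For queries that aggregate at most once, as their last step, the problem is 2ExpTime-complete, as it is under set semantics. It becomes undecidable if we add `EXCEPT ALL`, a `HAVING` test on a count, or `DISTINCT` or `MAX` on computed values.

## 1 Introduction

A query optimizer replaces a query by a cheaper one that returns the same answer. Whether two first-order queries return the same answer is undecidable. Bárány, ten Cate and Otto [1] showed that the problem becomes decidable if every negated condition concerns the values of a single record. They also found that most negations in standard SQL benchmarks are of this *guarded* kind.

Their language, GN-SQL, treats tables as sets and has no aggregation. As they point out, most benchmark queries therefore fall outside it. They exclude counting deliberately, because containment under bag semantics is undecidable for unions of conjunctive queries [15].

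We show that this obstacle does not extend to equivalence. For positive queries, bag equivalence is traditionally decided by an isomorphism test [4, 11]. With negation, constraints and nested aggregation, equivalent queries need not resemble each other. Consider tables Author(Name) and Book(Name, Title).

- If every name in Book occurs in Author, then the number of distinct authors *without* a book is the difference of two `COUNT DISTINCT` queries that use no negation.
- Let $n$ be the number of authors who have a book. For each ordered pair of them, pool their books with `UNION ALL`, marking those of the first by 1 and those of the second by 0. Average the marks, and add up the averages. The result is always $n^2/2$.

A decision procedure must find all identities of these kinds, at any depth of nesting.

Ours starts from the fact that guarded negation cannot prevent a value from being duplicated. Answers are therefore algebraic functions of the numbers of duplicates. For counts and sums, comparing coefficients turns a global numerical identity into a condition on a bounded number of values, and guarded negation logic can express this condition. Nested averages need more, because every row of a subquery brings its own denominator. We prove that a vanishing sum of such fractions can always be rewritten so that each denominator omits a summation variable. Repeating this step eliminates the sums over fractions altogether.

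**Outline and Main Results.** Section 2 recalls the guarded-negation logics and defines counting terms.

In Section 3, we introduce the algebra GN-AGG, which extends GN-SQL with bags, arithmetic and nested aggregation. We state the main result, Theorem 3.1. Section 4 compares it with earlier work.

In Section 5, we prove that equivalence is decidable if no average is aggregated further, and that it is 2ExpTime-complete for queries with at most one, final, aggregation.

In Section 6, we prove decidability for arbitrarily nested averages, for non-recursive conditions and constraints without equalities between variables. We obtain no complexity bound here.

In Section 7, we show that several further SQL features lead to undecidability, that certain acyclic keys do not, and what remains open. The longer proofs are in the appendix.

## 2 Preliminaries

Structures are finite and relational, and may interpret constants. An element is *named* if it is the value of a constant. The *support* of a tuple is the set of its unnamed entries. We write $[k]=\{1,\dots,k\}$.

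**GNFO and GNFP.** The formulas of GNFO are generated from relational atoms and equalities by $\wedge$, $\vee$, $\exists$ and *guarded negation* $\alpha\wedge\neg\varphi$. Here $\alpha$ is an atom or equality containing all free variables of $\varphi$. In particular, sentences can be negated freely. GNFP adds guarded least fixed points without first-order parameters; fixed-point variables do not serve as guards. See [1, 2] for details.

We call a formula *equality-free* if it contains no equality between two distinct variables. The atoms $x=x$ and $x=c$ are allowed.

**Known Decidability and Complexity Results.** We use the following two facts.

**Theorem 2.1** ([2]; [1, Theorems 2.1 and 6.1]). *Finite satisfiability of GNFO and GNFP sentences with constants is 2ExpTime-complete. Satisfiability of GN-SQL queries is 2ExpTime-hard.*

**Counting Terms.** *Polynomial terms* are generated by
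$$p ::= r \mid [\varphi] \mid p+p \mid p\cdot p \mid \textstyle\sum_x p ,$$
where $r\in\mathbb Q$, the value of $[\varphi]$ is 1 if the GNFP formula $\varphi$ holds and 0 otherwise, and $\sum_x$ ranges over the universe. We write $\#\bar y.\varphi$ for $\sum_{\bar y}[\varphi]$.

General *terms* may in addition contain *reciprocals* $(\#\bar y.\varphi)^{-1}$, with $0^{-1}=0$. A term is *shallow* if no reciprocal occurs in the scope of a sum. A term *vanishes under* a sentence $\theta$ if its value is 0 in every finite model of $\theta$, for every assignment. Up to the end of Section 5, we assume that there are constants $0,1$ and that $\theta$ implies $0\neq1$.

## 3 Guarded Negation with Bags and Aggregation

A *database* assigns to each table name a finite bag of rows of rational numbers. A *condition* is a GNFP formula over the tables, read as sets. It may use rational constants $c$ and comparisons $x<c$, and its quantifiers range over the active domain. A *constraint* is a condition without free variables. Inclusion dependencies are examples.

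**GN-AGG.** Every query has named columns of two kinds, *data columns* and *measure columns*. Queries are formed as follows.

1. Every table is a query, with data columns only. So is $\mathbf 1$, which has no columns and one row.
2. Queries are closed under renaming, projection $\pi_X$ (which keeps duplicates), union $\uplus$ (which adds multiplicities), and natural join $\bowtie$ (which multiplies them). Joined queries may share only data columns.
3. The selection $\sigma_\varphi E$ is a query if the free variables of the condition $\varphi$ are data columns of $E$.
4. A query may be extended by a constant data column, or by a measure column whose value is a polynomial over $\mathbb Q$ in the existing columns of either kind.
5. The grouping $\gamma_{X;a_1,\dots,a_r}E$ is a query if $X$ is a set of data columns and each $a_i$ is $\mathsf{count}$, $\mathsf{sum}(C)$ or $\mathsf{avg}(C)$, for a column $C$ of either kind. It returns one row for each $X$-value occurring in $E$, with the aggregates as new measure columns. For $r=0$ this is duplicate elimination, written $\delta_XE$.

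GN-AGG contains GN-SQL under SQL's bag semantics. A select-from-where block is a projection of a selection on a product, since its where clause translates into GNFO [1, Theorem 3.1]. The operators union, intersect and guarded except are obtained by applying $\delta$ to a union, a join and a selection. In addition, GN-AGG expresses subqueries in the from clause, `COUNT DISTINCT` of data columns, variances, and averages of averages.

For queries with the same data columns and the same measure columns, we write $E\equiv_\theta E'$ if they return the same bag on every database satisfying the constraint $\theta$.

A measure column *depends on an average* if it is produced by $\mathsf{avg}$, or is derived from such a column by the other operators. A query is *flat* if it has the form $E$ or $\gamma E$, where no subquery of $E$ has measure columns.

**Theorem 3.1.** *Given GN-AGG queries $E,E'$ and a constraint $\theta$, it is decidable whether $E\equiv_\theta E'$ in each of the following cases.*

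*(a) No aggregate is applied to a column that depends on an average.*

*(b) The constraint and all conditions are equality-free GNFO formulas.*

*For flat queries, the problem is 2ExpTime-complete.*

Case (b) allows natural joins and nested `NOT EXISTS` subqueries correlated by them. It excludes conditions such as $x=y\vee x=z$.

The first step is a translation into counting terms. An *answer specification* consists of a formula $\varphi(\bar y)$ and a tuple of terms $\bar f(\bar y)$. On a structure, it defines the bag containing one copy of $\bar f(\bar b)$ for each $\bar b$ satisfying $\varphi$. We say that a collection of formulas and terms is of *kind (a)* if the terms are shallow, and of *kind (b)* if all formulas in it are equality-free GNFO.

**Lemma 3.2.** *From $E,E',\theta$ one can compute a sentence $\theta^*$ and two answer specifications such that $E\equiv_\theta E'$ iff the specifications define the same bag in every finite model of $\theta^*$. In cases (a) and (b), the result is of the corresponding kind.*

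*For flat queries, one can compute in polynomial time $\theta^*$ and a list of polynomial terms such that $E\equiv_\theta E'$ iff all these terms vanish under $\theta^*$.*

## 4 Relationships with Existing Languages

Bag equivalence of conjunctive queries was characterized by Chaudhuri and Vardi [4]. Cohen, Nutt and Sagiv [11, 12] treated queries with one outermost aggregate, eventually allowing unions, comparisons and negated atoms. Their reduction to *local equivalence* is a precursor of Lemma 5.2. Their language has comparisons between variables, unguarded negated atoms and `MAX`, so it is incomparable with ours. It has no negated subqueries, constraints or nested aggregation.

Queries that mix set and bag semantics were studied by Cohen [9, 10] and Chirkova [6]. Chen and Mengel [5] analyzed the answer counts of existential positive formulas by inclusion–exclusion and linear independence. Chirkova and Genesereth [7] treated conjunctive and aggregate queries under dependencies whose chase terminates. DeHaan [13] treated nested conjunctive queries, comparing the nested collections they build rather than their arithmetic. To our knowledge, no earlier decidability result covers nested guarded negation under bag semantics, or nested averages in the presence of negation and constraints.

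Verifiers for larger parts of SQL are incomplete [8] or bound the database size [14]. Our translation into sums follows the style of [8], and counting terms are familiar from [16]. Duplicating elements and interpolating is a standard method for homomorphism counts [17]. The coordinates of Section 6 adapt the decomposition of a graph or query into connected components [5, 17]. Lemma 5.1 is an instance of invariance under guarded-negation bisimulation [2], and the gluing in Section 6 is close to that in [1, Proposition 7.3].

## 5 Query Equivalence

Let $D$ be a structure and let $n$ assign a positive integer $n_a$ to each unnamed element $a$. Replace each such $a$ by $n_a$ *twins*, keep the named elements, and let $\rho$ be the projection onto $D$. We put two structures on this universe.

- In the *full blow-up*, $R(\bar u)$ holds iff $R(\rho\bar u)$ holds in $D$.
- In the *strict blow-up*, we require in addition that $\rho$ be injective on the entries of $\bar u$.

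The *shape* $o$ of a tuple consists of its projection and the equalities among its entries. If $o$ uses $d_a(o)$ distinct twins of $a$, then the number of tuples of shape $o$ is
$$|o|=\prod_a n_a(n_a-1)\cdots(n_a-d_a(o)+1).$$
These polynomials are linearly independent for distinct vectors $d(o)$. The shapes for which $d(o)$ is the indicator vector of a set $S$ correspond to the tuples of $D$ with support $S$.

**Lemma 5.1.** *In the strict blow-ups of $D$, the truth of a GNFP formula at a tuple depends only on the shape of the tuple, and not on $n$. In the full blow-ups, an equality-free GNFO formula holds at $\bar u$ iff it holds at $\rho\bar u$ in $D$.*

*Proof.* The second claim is an immediate induction. For the first, call a map $g$ between two strict blow-ups *fibred* if $\rho g=\rho$. Tuples of the same shape are sent to each other by fibred maps, so it suffices to show that fibred maps preserve formulas.

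For GNFO we use induction. Atoms, equalities, $\wedge$, $\vee$ and $\exists$ are clear. Suppose that $\alpha\wedge\neg\varphi$ holds at $\bar u$. Since $\alpha$ holds, $\rho$ is injective on the entries of $\bar u$. Hence some fibred $g'$ satisfies $g'g\bar u=\bar u$. If $\varphi$ held at $g\bar u$, it would hold at $\bar u$ by induction.

Finally, on any two given finite structures, a GNFP formula is equivalent to the GNFO formula obtained by unfolding its fixed points sufficiently often. ∎

In particular, the appropriate blow-ups of a model of $\theta$ are again models of $\theta$.

**Lemma 5.2 (Localization).** *Let $\theta$ and two answer specifications be of kind (a) or of kind (b). Suppose that the specifications define the same bag in every finite model of $\theta$. Then, for every finite model $D$ and every set $S$ of unnamed elements, the tuples with support $S$ contribute the same bag on both sides.*

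*Proof.* Use strict blow-ups for kind (a) and full blow-ups for kind (b). We claim that, for each term and each shape $o$, some rational function of $n$ is defined and equals the value of the term whenever a tuple of shape $o$ exists.

For kind (a), the value of a polynomial term is a polynomial. Indeed, Lemma 5.1 applies to its formulas, and the number of one-element extensions of a given shape is 1 or $n_a-d_a(o)$. A count $\#\bar y.\varphi$ is either always zero or always positive at shape $o$, by Lemma 5.1 for $\exists\bar y\,\varphi$. The claim follows for shallow terms.

For kind (b), values depend only on projections, and $\sum_x$ becomes a sum over $D$ with weights $n_a$ (weight 1 on named elements). Each count is a polynomial with non-negative coefficients, so the claim follows by induction.

Thus each shape contributing to either bag has a vector of rational functions as its value. For a Zariski-dense set of integer points $n$, distinct vectors take distinct values. Hence, for each vector $\bar r$, the sum of $|o|$ over the contributing shapes with value $\bar r$ is the same polynomial on both sides. By linear independence, both sides have equally many shapes with value $\bar r$ for which $d(o)$ is the indicator vector of $S$. Now evaluate at $n=(1,\dots,1)$. ∎

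**Corollary 5.3.** *For either kind, equality of two answer specifications in all finite models reduces effectively to finitely many vanishing problems of the same kind.*

*Proof.* The converse of Lemma 5.2 is trivial. For each $j$ up to the maximal number of variables in the specifications, add constants $c_1,\dots,c_j$ for the elements of $S$. Add to $\theta$ that they differ from each other and from the old constants. We may assume that the old constants are distinct, by a case distinction.

The tuples with support $S$ are now given by explicit lists of tuples of constants, say $N$ in total. Two bags with at most $N$ members in total are equal iff every monomial of degree less than $N$ has the same sum over both, since such monomials can interpolate any function on $N$ points. For each monomial $\mu$, the difference of the two sums is a finite sum of terms $\pm[\varphi(\bar b)]\cdot\mu(\bar f(\bar b))$. ∎

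**Theorem 5.4.** *Whether a polynomial term vanishes under a GNFP sentence is decidable in 2ExpTime.*

*Proof.* Replace the free variables by new constants. Bring the term into the form $p=\sum_{\bar y}\kappa(\bar y)$, with no sums in $\kappa$. This takes polynomial time, using distributivity and
$$\sum_{\bar y}\kappa+\sum_{\bar z}\kappa'=\sum_{\bar y\bar z}\big(\kappa\cdot[\bar z=\bar0]+\kappa'\cdot[\bar y=\bar0]\big).$$
On the strict blow-ups of $D$, the value of $p$ is $\sum_o\kappa(o)\,|o|$. By linear independence, $p$ vanishes under $\theta$ iff, for every finite model $D$ and every set $S$ of at most $|\bar y|$ unnamed elements,
$$\sum_{\bar b\text{ with support }S}\kappa(\bar b)=0. \tag{1}$$
Once $S$ is named by constants, the failure of (1) is a Boolean combination of GNFP sentences. It is therefore decidable by Theorem 2.1. Appendix A.2 expresses the failure by a sentence of polynomial size. ∎

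*Proof of Theorem 3.1(a) and of the flat case.* By Lemma 3.2 and Corollary 5.3, case (a) reduces to the vanishing of shallow terms. A reciprocal of $P=\#\bar y.\varphi$ equals
$$[\exists\bar y\varphi]\,/\,(P+1-[\exists\bar y\varphi]),$$
whose denominator is never zero. Clear these denominators and apply Theorem 5.4.

For flat queries, the upper bound follows from Lemma 3.2 and Theorem 5.4. The lower bound follows from Theorem 2.1, since a query is unsatisfiable iff it is equivalent to an empty query. ∎

## 6 Nested Averages

Theorem 3.1(b) follows from Lemma 3.2, Corollary 5.3 and the next result.

**Theorem 6.1.** *It is decidable whether a term vanishes under a sentence $\theta$, provided that $\theta$ and all formulas in the term are equality-free GNFO.*

### 6.1 Types and Weights

We first simplify the input. Replace free variables by constants, and distinguish cases according to which constants are equal. Then remove the named elements, introducing a relation symbol for each way of placing constants in the arguments of a relation. Each $\exists x$ and $\sum_x$ splits into the cases in which $x$ is named and the case in which it is not. From now on there are no constants, structures may be empty, and a *count* is a finite sum of terms $\#\bar y.\varphi$.

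Next, introduce a relation symbol for each guarded negation, innermost first. All formulas become unions of conjunctive queries (CQs), in which we regard $x=x$ as an atom. The models form a class $\mathcal K$ axiomatized by sentences $\forall\bar x(\alpha\to\beta)$. Here $\alpha$ is an atom or *true*, and $\beta$ is a Boolean combination of CQs whose free variables occur in $\alpha$.

Let $q$ bound the number of quantified variables in all these CQs, and in the disjuncts of $\exists\bar y\varphi$ for every $\#\bar y.\varphi$ that occurs in a reciprocal. The *type* $\mathrm{tp}(A,\bar a)$ is the set of CQs with at most $q$ quantified variables that hold at $\bar a$. It is finite, up to renaming bound variables. A *$k$-type* is the type of a $k$-tuple in a member of $\mathcal K$. The set of $k$-types is computable by Theorem 2.1. We use three facts.

**(T1)** Homomorphisms can only enlarge types. The projection of a full blow-up preserves them exactly.

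**(T2)** A structure belongs to $\mathcal K$ if the empty tuple, each element, and each tuple of entries of a single fact has a type that occurs in $\mathcal K$.

**(T3)** Suppose that $A,B\in\mathcal K$ intersect exactly in a repetition-free tuple $\bar c$, which has the same type in both. Then all tuples of $A$ and of $B$ keep their types in $A\cup B$, and $A\cup B\in\mathcal K$.

For (T3), take a match of a CQ at a tuple of $A$. The atoms that have a variable in $B\setminus A$ form a CQ in $\mathrm{tp}(B,\bar c)$, so they can be matched in $A$ instead. Membership in $\mathcal K$ follows by (T2).

A *weighted structure* $(A,w)$ consists of $A\in\mathcal K$ and $w\colon A\to\mathbb Q_{\ge0}$. In it, $\sum_x$ weighs each element by $w$, while formulas ignore the weights. Positive integer weights describe full blow-ups, and the value of a term at positive weights is a rational function of them. So a term vanishes on $\mathcal K$ iff it vanishes on all positively weighted structures.

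In the rest of this section, polynomial terms use only CQs with at most $q$ quantified variables. Their coefficients come from $\mathbb F=\mathbb Q(u_1,u_2,\dots)$, where the $u_j$ are indeterminates. For a $k$-type $\tau$, let $\mathcal A_\tau$ be the ring of polynomial terms in $\bar x=x_1\dots x_k$, modulo those that are zero at every tuple of type $\tau$ in every weighted structure.

### 6.2 Coordinates

An *extension* of $\tau$ is a type $t(\bar x,\bar y)$ whose restriction to $\bar x$ is $\tau$. Its *degree* is $|\bar y|$. Put
$$H_t=\sum_{\bar y}\,[\,t\subseteq\mathrm{tp}(\bar x\bar y)\,].$$
Every polynomial term is a linear combination of sums $\sum_{\bar y}[\mathrm{tp}(\bar x\bar y)=t]$. By Möbius inversion on the extensions of each degree, the $H_t$ span $\mathcal A_\tau$.

A *block* is a CQ of one of two forms: a single atom without quantifiers, or a CQ in which every atom contains a quantified variable and the atoms connect all quantified variables. A block in $t$ is *reduced* if substituting a variable of $\bar x\bar y$ for a quantified variable never gives a member of $t$. Every member of $t$ follows from reduced blocks in $t$: split it into blocks, substitute where possible, and repeat.

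Two variables are *linked* in $t$ if they occur free in a common reduced block. The extension $t$ is *connected* if $\bar y$ is non-empty and is connected by the links among its variables. Let $X_t$ be the set of all $i$ such that $x_i$ is linked to a variable of $\bar y$.

If $\bar y$ has several components, then $H_t$ is the product of the terms $H_{t'}$ for the restrictions $t'$ of $t$ to $\bar x$ and one component. If $s$ is connected, then $H_s$ is equal in $\mathcal A_\tau$ to
$$h_s=\sum_{\bar y}\ \prod_{\psi}[\psi],$$
where $\psi$ ranges over the members of $s$ whose free variables lie in $\bar x_{X_s}\bar y$. The term $h_s$ mentions $x_i$ only for $i\in X_s$.

Choose one connected extension from each class under permutations of $\bar y$. By induction on the degree, the resulting $h_s$ generate $\mathcal A_\tau$, and every polynomial term can be effectively expressed in them.

**Lemma 6.2.** *The $h_s$ are algebraically independent in $\mathcal A_\tau$. For $X\subseteq[k]$, every polynomial term with free variables in $\bar x_X$ lies in $\mathbb F[h_s : X_s\subseteq X]$.*

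### 6.3 Safe Denominators

The procedure will create new denominators, and we must ensure that they are never zero.

A weighted structure is *admissible* if, for each element $a$ of weight zero, there is an element $a'$ of positive weight such that replacing any occurrences of $a$ in a fact by $a'$ gives a fact. Positively weighted structures are admissible.

Let $X\subseteq[k]$, and let $\bar b$ be a tuple of type $\tau|_X$ in an admissible structure. Let $J(\bar b)$ be the ideal of $\mathcal A_\tau$ generated by the polynomial terms in $\bar x_X$ that are zero at $\bar b$. We call $Q\in\mathcal A_\tau$ *safe* if it lies in no such ideal. Taking $X=[k]$ shows that a safe term is non-zero at every tuple of type $\tau$ in every admissible structure.

For $I\subseteq[k]$, let $Q_I$ arise from $Q$ by replacing each $h_s$ with $X_s\cap I\ne\emptyset$ by an indeterminate $u_s$. The $u_s$ are distinct and do not occur in $Q$.

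**Lemma 6.3.**

*(i) The term 1 is safe, and products of safe terms are safe.*

*(ii) A count that is positive at the tuples of type $\tau$ in $\mathcal K$ is safe.*

*(iii) If $Q$ is safe and $i\in I$, then $Q_I$, which does not mention $x_i$, is safe for $\tau|_{[k]\setminus\{i\}}$.*

A *normal expression of level $k$* has the form
$$F=\sum_{j\le k}\ \sum_{j\text{-types }\tau}\ \sum_{x_1\dots x_j}[\mathrm{tp}(\bar x)=\tau]\cdot R_\tau,\qquad R_\tau=N_\tau/Q_\tau,$$
where $N_\tau,Q_\tau\in\mathcal A_\tau$ and $Q_\tau$ is safe. It is *symmetric* if the function summed at level $k$ is invariant under permutations of $x_1,\dots,x_k$. Averaging over the permutations makes $F$ symmetric without changing its value.

Every closed term can be converted into a normal expression with the same values on positively weighted structures. Pull out all sums that are not inside reciprocals, and split by types. By the choice of $q$, the type determines which counts in reciprocals are positive. Then take common denominators, using Lemma 6.3(i) and (ii).

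### 6.4 Eliminating a Summation Variable

Regard $R_\tau$ as a rational function of finitely many $h_s$, and expand it as a power series in the differences $h_s-u_s$, for fresh indeterminates $u_s$. Given a number $e$, let $T_i$ delete all monomials that have degree at least $e$ in the variables with $i\in X_s$.

The operators $T_i$ commute. For $\emptyset\neq I\subseteq[k]$, the series $T_IR_\tau=(\prod_{i\in I}T_i)R_\tau$ is a computable rational function, namely a polynomial divided by a power of $(Q_\tau)_I$.

The following lemma is the heart of the proof.

**Lemma 6.4.** *Let $F$ be a symmetric normal expression of level $k\geq1$ that vanishes on all positively weighted structures. Then, for all sufficiently large $e$ and all $k$-types $\tau$,*
$$(1-T_1)\cdots(1-T_k)\,R_\tau=0. \tag{2}$$

To prove it, we add $k$ probe elements of weight zero to a model and differentiate $F$ with respect to their weights. This isolates $R_\tau$, up to fractions whose denominators each ignore one of the probes.

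*Proof of Theorem 6.1.* Non-vanishing is recursively enumerable, by a search for a counterexample. We give a procedure that accepts exactly the vanishing terms.

Convert the term into a normal expression. While its level $k$ is positive, make it symmetric and search for an $e$ such that (2) holds for all $k$-types. If one is found, replace each $R_\tau$ using
$$R_\tau=\sum_{\emptyset\ne I\subseteq[k]}(-1)^{|I|+1}\,T_IR_\tau .$$
Write $T_IR_\tau=G/(Q_\tau)_I^c$ and choose $i\in I$. The denominator does not mention $x_i$, so we can move the sum over $x_i$ into the numerator. The new numerator is the polynomial term
$$\sum_{x_i}[\mathrm{tp}(\bar x)=\tau]\cdot G .$$
By Lemma 6.3, all denominators involved are non-zero, and we obtain a normal expression of level $k-1$ with the same values.

At level 0, accept iff every $N_\tau$ is the zero polynomial in the $h_s$. By Lemma 6.2, this holds iff the expression vanishes.

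Every step preserves values, so the procedure accepts only vanishing terms. For a vanishing term, every search succeeds by Lemma 6.4, and the procedure accepts. ∎

## 7 Discussion

### 7.1 Further Extensions of GN-AGG

**Tests on Computed Values.** The separation of measure columns from data columns cannot simply be dropped.

**Theorem 7.1.** *Equivalence is undecidable for GN-AGG extended with any one of the following, even without averages and with equality-free GNFO conditions and constraints:*

1. *bag difference;*
2. *the selection $\mathsf{count}>1$ on the result of a grouping;*
3. *duplicate elimination on a measure column;*
4. *the maximum of a measure column.*

*Proof.* For (1) and (2), consider a functional dependency $X\to C$ on $R$, and let $G=\delta_{XC}R$. Each of the queries $\pi_XG-\delta_XG$ and $\sigma_{\mathsf{count}>1}\gamma_{X;\mathsf{count}}G$ is non-empty iff the dependency fails. The failure of an inclusion dependency is expressible by a selection.

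Given a set of dependencies, let $\theta$ consist of its inclusion dependencies, and let $V$ be a query without columns that is non-empty iff one of its functional dependencies fails. Let $V_0$ test a further dependency in the same way. Then $\delta_\emptyset(V\uplus V_0)\equiv_\theta\delta_\emptyset V$ iff the set implies the further dependency on finite databases. This is undecidable [3].

For (3) and (4), let $f$ be an integer polynomial. There is a one-row query $P_f$ returning $f$ evaluated at the sizes of the tables. To obtain a size, sum a column of ones after adding one row with value 0. Each of the equivalences
$$\delta(P_f\uplus P_0)\equiv P_f\uplus P_0\qquad\text{and}\qquad \max(P_{f^2}\uplus P_1)\equiv P_{f^2}$$
holds iff $f$ has no root in the natural numbers. This is undecidable [18]. ∎

**Keys.** Arbitrary functional dependencies as constraints are also ruled out by [3]. The surrogate keys of star and snowflake schemas, however, can be accommodated.

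Suppose that each column has a sort, which is either *value* or the name of a table. A table $T$ used as a sort is duplicate-free and has a designated key column of sort $T$. Every other column of sort $T$ is a foreign key into it, and these references form no cycle. Call queries and constraints *well-sorted* if all operators, atoms and quantifiers respect the sorts, and constants, comparisons and arithmetic involve only values.

**Proposition 7.2.** *The decidability statements of Theorem 3.1 hold for well-sorted queries and constraints over such schemas.*

*Proof.* By induction along the references, replace each column or variable of sort $T$ by a group of columns: a serial number, followed by the already expanded non-key columns of $T$. The table $T$ becomes a table of such groups, read through $\delta$. Its atom guards any variable of sort $T$. Foreign keys become inclusion dependencies, and no key constraint remains.

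An original database yields an expanded one by using its keys as serial numbers. An expanded database yields an original one by assigning fresh keys to the distinct rows of each $T$. In both directions keys and groups correspond bijectively, and hence so do the rows of every well-sorted query. ∎

### 7.2 Open Problems

We do not know whether cases (a) and (b) can be merged. The following example shows why our argument needs the restriction. Let $A$ be a set of $n$ elements. For distinct $x,y\in A$, the number of pairs in $A^2$ with an entry equal to $x$ or $y$ is $4(n-1)$. Summing its reciprocal over all $y\ne x$ gives $1/4$ for $n\ge2$, but $0$ for $n=1$. Thus equalities inside a nested reciprocal can destroy the rational dependence on the number of duplicates.

We also leave open the exact complexity beyond flat queries, and have not treated `MIN` and `MAX` of data columns or recursion that produces duplicates.

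## Appendix A: Missing Proofs

### A.1 Proof of Lemma 3.2

**Encoding databases.** For each table we use a relation $R$ and a relation $M_R$ with one more argument, which distinguishes duplicates. We use a constant $c$ and a unary relation $L_c$ for 0, for 1, and for each constant in the input. In conditions, replace $x<c$ by $L_c(x)$ and relativize the quantifiers to the elements that occur in some $R$. The sentence $\theta^*$ states that:

- the constants are distinct, and $L_c(c')$ holds iff $c'<c$;
- $\forall x\,(L_c(x)\to L_{c'}(x))$ whenever $c<c'$;
- $\forall\bar x\,(R(\bar x)\leftrightarrow\exists r\,M_R(\bar x,r))$ for each table;
- the translated constraint $\theta$ holds.

The first three items are expressible in equality-free GNFO.

A *valuation* of $D\models\theta^*$ is a map $\nu\colon D\to\mathbb Q$ with $\nu(c)=c$ for all constants. It is *faithful* if it is injective and $L_c(a)$ holds exactly when $\nu(a)<c$. A faithful valuation yields a database satisfying $\theta$, in which the row $\nu(\bar a)$ has multiplicity $\#r.M_R(\bar a,r)$. Every database satisfying $\theta$ arises in this way.

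**Encoding queries.** Temporarily allow a term $\mathrm{val}(x)$ with value $\nu(x)$. For each query $E$ we construct a formula $\varphi_E(\bar x,\bar z)$, where $\bar x$ are the data columns and $\bar z$ are hidden variables, and a term for each measure column. The rows of $E$, with multiplicity, correspond to the satisfying assignments.

- A table is represented by $M_R(\bar x,r)$, and $\mathbf1$ by *true*.
- Renaming renames variables. Projection turns the dropped data columns into hidden variables.
- Join is conjunction, with hidden variables renamed apart. Selection and constant columns add a conjunct.
- Union uses a new hidden variable $v$ and the formula
$$(v=0\wedge\varphi_1\wedge\bar z_2=\bar0)\vee(v=1\wedge\varphi_2\wedge\bar z_1=\bar0).$$
Its measure terms have the form $[v=0]f_1+[v=1]f_2$.
- A computed column is the given polynomial in the measure terms and the terms $\mathrm{val}(x)$.
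- Grouping by $X$ uses $\exists\bar v\,\varphi_E$, where $\bar v$ lists all variables outside $X$. If $f$ is the term of the aggregated column, the three aggregates are
$$\#\bar v.\varphi_E,\qquad \sum_{\bar v}[\varphi_E]f,\qquad (\#\bar v.\varphi_E)^{-1}\sum_{\bar v}[\varphi_E]f.$$

The answer specification consists of $\varphi_E$, the terms $\mathrm{val}(x)$ for the data columns, and the measure terms. The construction introduces no equality between variables and no fixed point. In case (a), it puts no reciprocal under a sum.

**Removing the valuation.** Fix $D$. No reciprocal contains $\mathrm{val}$, so all terms are polynomials in the values of $\nu$ on unnamed elements. By the monomial criterion in the proof of Corollary 5.3, equality of the two bags is a system of polynomial equations in these values.

The faithful valuations form a non-empty open box with some hyperplanes removed, so they are Zariski dense. So are the valuations that give natural numbers to all unnamed elements. Hence the equations hold for all valuations of the first kind iff they hold for all of the second kind.

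We can therefore take a new binary relation $V$ and replace $\mathrm{val}(x)$ by
$$\sum_c c\cdot[x=c]+\prod_c(1-[x=c])\cdot\#r.V(x,r).$$
Every valuation of the second kind is realized by some $V$, after adding elements that occur in no table. Such elements change no row of either query.

**Flat queries.** The formulas above have polynomial size. If there are no measure columns, the queries are equivalent iff $\#\bar z.\varphi_E-\#\bar z'.\varphi_{E'}$ vanishes.

Otherwise both queries end in a grouping by the same columns. They are equivalent iff they have the same groups and the same aggregates for each group. The first requirement is the vanishing of a difference of two indicators. For the second, write the two values of a measure column as $p/c$ and $p'/c'$, where each denominator is 1 or the size of the group. The requirement is that $pc'-p'c$ vanish; on absent groups $p=p'=0$. The valuation is removed as before. ∎

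### A.2 The Complexity Bound in Theorem 5.4

Let $k=|\bar y|$, and add constants $c_1,\dots,c_k$. Let $S$ be the set of their values that are not named by the old constants. Every set of at most $k$ such elements arises in this way.

Consider a deterministic machine with an oracle for equality and for the formulas in $\kappa$, applied to tuples of constants. It enumerates one representative of each tuple with support $S$, adds up the values of $\kappa$, and accepts iff the sum is non-zero. It always halts and uses polynomial space.

Represent its configurations by tuples of constants of polynomial length. The state, head position and tape are written with 0 and 1, and some further positions hold the arguments of the next oracle call. Take a new relation $C$ of this arity. State that the initial configuration is in $C$ and that no rejecting configuration is. For each of the polynomially many combinations of transition and head position, state
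$$\neg\exists\bar v\,\big(C(\bar v)\wedge\beta(\bar v)\wedge\neg C(\bar v')\big).$$
Here $\beta$ tests some positions for equality with 0 or 1, and may assert or deny an oracle formula. The tuple $\bar v'$ consists of constants and variables from $\bar v$. All inner negations are guarded by $C(\bar v)$.

Any relation $C$ satisfying these statements contains the actual run. If that run accepts, its configurations form such a relation. So the conjunction with $\theta$ is a GNFP sentence of polynomial size that is finitely satisfiable iff (1) fails somewhere. Apply Theorem 2.1. ∎

### A.3 Proof of Lemma 6.2

**The probe structure.** Fix a $k$-type $\tau$ and a number $d$. Let $\mathcal S$ be the set of chosen connected extensions of degree at most $d$.

Choose $W\in\mathcal K$ with a tuple $\bar a$ of type $\tau$ and, for each $s\in\mathcal S$, a tuple $\bar b_s$ such that $\bar a\bar b_s$ is repetition-free and has type $s$. To obtain $W$, blow up a realization of each type and glue the results along $\bar a$, using (T1) and (T3). Put $W^\circ=W\setminus\bar a$.

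A *label* is either 0 or a triple $(s,Y,I)$ with $s\in\mathcal S$, $Y\subseteq\bar b_s$ and $I\subseteq X_s$. Its *attachment set* is $[k]$ for the label 0, and $I$ otherwise. Given a number $M_\lambda\ge1$ for each label, the structure $U$ consists of:

- the elements $\bar a$;
- new elements $a_1^*,\dots,a_k^*$, the *probes*;
- $M_\lambda$ copies of $W^\circ$ with label $\lambda$, for each $\lambda$.

Let $\rho\colon U\to W$ be the projection, with $\rho(a_i^*)=a_i$. A tuple is a fact of $U$ iff its projection is a fact of $W$ and one of the following holds:

- it lies within $\bar a\bar a^*$; or
- its other entries lie in a single copy, whose attachment set contains $i$ for each probe $a_i^*$ in the tuple.

This structure has three properties.

**(U1)** $U\in\mathcal K$, and $\bar a^*$ has type $\tau$.

Indeed, each copy, together with $\bar a$ and its attached probes, is a full blow-up of $W$. Since $\rho$ is a homomorphism, a tuple within such a part has the same type in $U$ as its projection has in $W$. Now apply (T2).

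**(U2)** The type of a tuple depends only on its projection, on which entries are probes, on which entries share a copy, and on the attachment sets of these copies.

Indeed, two tuples that agree in these respects are mapped to each other by homomorphisms that fold all other copies onto a copy with label 0. This applies also for different values of the $M_\lambda$.

**(U3)** The type of a tuple avoiding $a_i^*$ does not depend on which attachment sets contain $i$.

Indeed, $a_i^*\mapsto a_i$ is a retraction onto $U\setminus\{a_i^*\}$.

Give weight $\omega_i$ to $a_i$ and weight $\varepsilon_i$ to $a_i^*$. Weigh the copies with label 0 by a function $w_0$ on $W^\circ$. Weigh those with label $(s,Y,I)$ by a function $w_{s,Y}$, which does not depend on $I$. The *parameters* are all these weights and the $M_\lambda$. By (U2), the value of a polynomial term at a given tuple is a polynomial in the parameters.

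Let $\mathcal D_i$ be the linear span of the derivations
$$\frac{\partial}{\partial M_{(s,Y,I\cup\{i\})}}-\frac{\partial}{\partial M_{(s,Y,I)}}\qquad(i\in X_s\setminus I).$$
We will use the following fact.

**(U4)** If the arguments of a polynomial term avoid $a_i^*$, then its value at $\varepsilon_i=0$ is annihilated by $\mathcal D_i$.

By (U3), attaching to $a_i^*$ one more copy that contains no argument leaves this value unchanged. So the polynomial is invariant under the corresponding translation, and its derivative in that direction is zero.

**A substitution.** Define a homomorphism $\Phi\colon\mathcal A_\tau\to\mathbb F[m_s:s\in\mathcal S]$ as follows. Take the polynomial that gives the value at $\bar a^*$. Set $\varepsilon=\omega=w_0=0$ and $M_0=1$, let $w_{s,Y}$ be the indicator function of $Y$, and substitute
$$M_{(s,Y,I)}=(-1)^{|\bar b_s\setminus Y|+|X_s\setminus I|}\,m_s. \tag{3}$$
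For each $i\in X_s$, differentiation with respect to $m_s$ is induced by an element of $\mathcal D_i$. By (U4), a term with free variables in $\bar x_X$ is therefore mapped into $\mathbb F[m_s:X_s\subseteq X]$.

Order $\mathcal S$ by increasing degree and, within a degree, by decreasing cardinality.

**Claim.** *For $t\in\mathcal S$, we have $\Phi(h_t)=c_tm_t+g_t$, where $c_t$ is a positive integer and $g_t$ involves only variables earlier than $m_t$.*

*Proof.* Only elements of copies with a non-zero label carry weight. Classify the assignments of $\bar y$ by their projection $\eta\colon\bar y\to W^\circ$, by the partition $\Pi$ of $\bar y$ into copies, and by the labels of these copies.

By Möbius inversion in the lattice of partitions, the number of ways of choosing distinct copies with given labels is
$$\sum_{\Pi'\ge\Pi}\mu(\Pi,\Pi')\prod_{B\in\Pi'}M_{\lambda_B},$$
where $\Pi'$ ranges over the coarsenings on whose classes the label is constant. Hence the value of $h_t$ is
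$$\sum_{\Pi'}\ \sum_{(\lambda_B)}\ \sum_\eta\ \Big(\sum_{\Pi\le\Pi'}\mu(\Pi,\Pi')\,[\,t\subseteq t_{\Pi,I,\eta}\,]\Big)\prod_{B\in\Pi'}\Big(M_{\lambda_B}\prod_{y\in B}w_{\lambda_B}(\eta y)\Big).$$
Here $t_{\Pi,I,\eta}$ is the type of $\bar a^*$ together with the assignment. By (U2), it depends on the labels only through their attachment sets $I$.

Substitute (3) and, for each class $B$ with label $(s,Y,I)$, sum over $Y$. We have
$$\sum_{Y\subseteq\bar b_s}(-1)^{|\bar b_s\setminus Y|}\,[\eta(B)\subseteq Y]=[\eta(B)=\bar b_s],$$
where $\bar b_s$ is read as a set. So $B$ contributes a factor $m_s$ only if $s$ has degree at most $|B|$.

Consequently, a variable $m_s$ of degree at least that of $t$ can occur only if $\Pi'$ has a single class and $\eta$ is a bijection onto $\bar b_s$. It then occurs linearly. Projection to $W$ shows that $t_{\Pi,I,\eta}\subseteq\mathrm{tp}(W,\bar a\,\eta(\bar y))$, which is a permuted copy of $s$. A non-zero contribution thus requires either that $s$ is earlier than $t$, or that $s=t$ and $\mathrm{tp}(W,\bar a\,\eta(\bar y))=t$.

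In the latter case we show that $t\subseteq t_{\Pi,I,\eta}$ holds iff $\Pi$ has a single class and $I=X_t$.

If these conditions hold, the assignment and the probes in $X_t$ lie in one blow-up of $W$. So all reduced blocks of $t$ that mention $\bar y$ are satisfied. The remaining ones belong to $\tau$ and hold by (U1).

Conversely, consider a match in $U$ of a reduced block of $t$ that mentions $\bar y$. It sends no quantified variable to $a_i$ or $a_i^*$, since otherwise projection would show that substituting $x_i$ gives a member of $t$. So all its quantified variables and all its variables from $\bar y$ lie in one copy, and this copy is attached to every probe that the block mentions. As $t$ is connected, $\Pi$ has a single class and $I=X_t$.

Thus $c_t$ is the number of bijections $\eta$ onto $\bar b_t$ with $\mathrm{tp}(W,\bar a\,\eta(\bar y))=t$, which is positive. ∎

By the claim, the $h_s$ with $s\in\mathcal S$ are algebraically independent, and $\Phi$ maps $\mathbb F[h_s:s\in\mathcal S]$ isomorphically onto $\mathbb F[m_s:s\in\mathcal S]$. Moreover, $\Phi(h_t)$ involves only variables $m_s$ with $X_s\subseteq X_t$. By induction along the order, for every $X$,
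$$\Phi\big(\mathbb F[h_s:s\in\mathcal S,\ X_s\subseteq X]\big)=\mathbb F[m_s:s\in\mathcal S,\ X_s\subseteq X]. \tag{4}$$
A term with free variables in $\bar x_X$ lies in $\mathbb F[h_s:s\in\mathcal S]$ once $d$ is large enough, and its image lies in the right side of (4). So the term lies in $\mathbb F[h_s:X_s\subseteq X]$. Since $d$ was arbitrary, the lemma follows. ∎

### A.4 Proof of Lemma 6.3

Let $(A,w)$ be admissible and let $\bar b$ have type $\tau|_X$. We may assume that $\bar b$ is repetition-free. Otherwise, split repeated elements into twins that share the weight equally; this preserves all values and admissibility.

Take $B\in\mathcal K$ with a repetition-free tuple $\bar a$ of type $\tau$, each of whose entries has a twin outside $\bar a$. Let $A_m$ be obtained by gluing $m$ copies of $B$ to $A$, identifying $\bar a_X$ with $\bar b$. Give all new elements weight $\varepsilon$. For $m\ge1$, regard $\bar a$ as a tuple of the first copy.

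By (T3), adding a copy changes no type. So the value of a polynomial term at $\bar a$ is a polynomial in $m$ and $\varepsilon$. Setting $m=0$ in this polynomial defines a homomorphism
$$\chi\colon\mathcal A_\tau\to\mathbb F[\varepsilon].$$
For a term with free variables in $\bar x_X$, the same polynomial gives the value at $\bar b$ in $A_m$ for all $m\ge0$. So $\chi$ maps such a term to its value at $\bar b$ in $A$, and hence $\chi$ annihilates $J(\bar b)$.

Let $Q[\bar b]$ denote the result of replacing, in $Q$, each $h_s$ with $X_s\subseteq X$ by its value at $\bar b$. By Lemma 6.2, this substitution agrees with $\chi$ on all terms in $\bar x_X$, so it annihilates $J(\bar b)$. Its kernel is generated by the differences $h_s-h_s(\bar b)$, which lie in $J(\bar b)$. Therefore
$$Q\in J(\bar b)\iff Q[\bar b]=0. \tag{5}$$

**(i)** This follows from (5), because the substitution maps into a polynomial ring over $\mathbb F$.

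**(ii)** Let $P$ be the count. We show that $\chi(P)\ne0$. A *solution* is a tuple counted by one of the summands $\#\bar y.\varphi$ of $P$ at $\bar a$. Solutions of positive weight exist for $\varepsilon>0$: take one in the first copy of $B$ and replace any entries from $\bar a$ by twins.

Let $r$ be the least number of new entries in a solution of positive weight, over all $A_m$. Suppose that a solution attaining $r$ has an entry in a copy other than the first. Extend it to a match of a disjunct of $\exists\bar y\varphi$, and let $Z$ be the set of variables sent to new elements of that copy.

The atoms containing a variable of $Z$ form a CQ with at most $q$ quantified variables that holds at $\bar b$. So $Z$ can be matched in $A$ instead. By admissibility, it can be matched to elements of positive weight. This gives a solution of positive weight with fewer new entries, a contradiction.

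Thus all solutions attaining $r$ lie in $A_1$. The coefficient of $\varepsilon^r$ in the value of $P$ is therefore positive and independent of $m$. It survives setting $m=0$, so $\chi(P)\neq0$ and $P\notin J(\bar b)$.

**(iii)** Let $\bar b'$ be the restriction of $\bar b$ to $X\setminus I$. Since $Q_I$ contains only variables $h_s$ with $X_s\cap I=\emptyset$, we have $Q_I[\bar b]=Q_I[\bar b']$.

The polynomial $Q[\bar b']$ is non-zero by (5). The substituted values are rational, so it contains none of the $u_s$. We obtain $Q_I[\bar b']$ from it by replacing some variables by these distinct indeterminates. Hence $Q_I[\bar b']\neq0$, and $Q_I$ is safe for $\tau$.

Finally, let $\tau'=\tau|_{[k]\setminus\{i\}}$ and $i\notin X$. The natural homomorphism $\mathcal A_{\tau'}\to\mathcal A_\tau$ maps the ideal $J(\bar b)$ of the first ring into that of the second. So $Q_I$ is also safe for $\tau'$. ∎

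### A.5 Proof of Lemma 6.4

Fix $\tau$. Use the probe structure $U$ of A.3, with $d$ so large that $N_\tau$ and $Q_\tau$ involve only $h_s$ with $s\in\mathcal S$.

Classify the tuples of length at most $k$ by their projections, their probes, their partitions into copies and the labels of these copies. When all $M_\lambda\ge k$, the value of $F$ on $U$ is a fixed finite sum with one summand for each class. The summand for the class of $\bar v$ is
$$(\text{number of tuples in the class})\cdot(\text{weight of }\bar v)\cdot N(\bar v)/Q(\bar v),$$
where $N/Q$ is the fraction that $F$ assigns to the type of $\bar v$. All constituents are polynomials in the parameters. The sum is zero at all positive weights and all large integers $M_\lambda$, so it is the zero rational function.

If $\varepsilon=0$ and all other weights are positive, then $U$ is admissible, since $a_i$ can replace $a_i^*$. By safety, no polynomial $Q(\bar v)$ becomes zero at $\varepsilon=0$. We may therefore apply $\partial^k/\partial\varepsilon_1\cdots\partial\varepsilon_k$ and set $\varepsilon=0$. There are two kinds of summands.

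- The tuples containing all probes are the $k!$ permutations of $\bar a^*$. Each has weight $\varepsilon_1\cdots\varepsilon_k$. By symmetry, together they contribute $k!\,R_\tau(\bar a^*)|_{\varepsilon=0}$.
- Every other tuple $\bar v$ avoids some probe $a_i^*$. Its class contributes a polynomial divided by a power of $Q(\bar v)|_{\varepsilon=0}$. By (U4), $\mathcal D_i$ annihilates this denominator. So, for some $e_0$, every product of $e_0$ elements of $\mathcal D_i$ annihilates the contribution.

Choose one $e_0$ for all classes. All these derivations commute. Hence $R_\tau(\bar a^*)|_{\varepsilon=0}$ is annihilated by every product consisting of $e_0$ elements of $\mathcal D_i$ for each $i\in[k]$.

Since $Q_\tau\ne0$, A.3 gives $\Phi(Q_\tau)\ne0$, so we may perform the substitution that defines $\Phi$. By the chain rule, $\Phi(R_\tau)$ is annihilated by every product consisting, for each $i$, of $e_0$ derivatives $\partial/\partial m_s$ with $i\in X_s$.

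Expand $\Phi(R_\tau)$ at a rational point where its denominator is non-zero. Consider a monomial that, for every $i$, has degree at least $ke_0$ in the variables with $i\in X_s$. From it we can select $k$ disjoint groups of $e_0$ factors, one for each $i$. Its coefficient is therefore zero.

Let $T_i'$ be the truncation operators for this expansion, with threshold $ke_0$. We have shown that $\prod_i(1-T_i')\Phi(R_\tau)=0$. Multiplying out expresses $\Phi(R_\tau)$ as a signed sum of the $T_I'\Phi(R_\tau)$ with $I\ne\emptyset$. Each of these has a denominator free of the variables with $i\in X_s$, for some $i$. By (4), we can apply $\Phi^{-1}$ and obtain
$$R_\tau=\sum_{i=1}^k G_i/P_i,\qquad G_i\in\mathbb F[h_s:s\in\mathcal S],\quad 0\ne P_i\in\mathbb F[h_s:s\in\mathcal S,\ i\notin X_s].$$

The map $\Phi$ and the expansion point are defined over $\mathbb Q$. So the $G_i$ and $P_i$ contain none of the fresh indeterminates $u_s$, and each fraction can be expanded at $h_s=u_s$. For $e>\max_i\deg G_i$, the operator $T_i$ fixes $G_i/P_i$. As the $T_j$ commute, their product $\prod_j(1-T_j)$ annihilates every summand. This proves (2), and there are only finitely many $k$-types. ∎
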